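# Efficient while-alive regression over a continuum of truncation times, with and without a censoring model

Claude

*Autonomous unpublished manuscript*

## Abstract

The while-alive loss rate summarizes recurrent events and death by the expected weighted number of events per unit of expected time alive. Fang, Uno and Li (2025) regress this rate on covariates and prove asymptotic normality for a fixed spline basis, finitely many truncation times and a Cox model for censoring. We construct an estimator of the whole coefficient curve that converges weakly in the supremum norm and is semiparametrically efficient. The curve need not be a spline, censoring may depend on the event history, and the dependence among events is unspecified. The asymptotic variance is never larger than that of the spline estimator and can be smaller by an arbitrarily large factor. Simultaneous confidence bands are valid under data-driven tuning. We also determine when the censoring model can be dropped. If death is the only weighted event, efficient root-$n$ estimation remains possible. If any recurrent event has positive weight, no estimator is uniformly consistent.

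## 1 Introduction

In trials of chronic diseases, a treatment that prolongs life also gives patients more time to experience non-fatal events. The exposure-weighted while-alive loss rate corrects for this by dividing the mean weighted event count by the restricted mean survival time (Mao, 2023). When only death is counted, it is the average hazard (Uno et al., 2024).

Fang, Uno and Li (2025), abbreviated FUL below, proposed a regression model for this rate whose coefficient $\beta(t)$ varies with the truncation time $t$. They expand $\beta$ in a fixed basis and stack inverse probability of censoring weighted equations over a fixed grid. Their Theorem 1 gives asymptotic normality when censoring follows a Cox model in the baseline covariates. It does not cover curves outside the chosen basis or data-driven knots, and it makes no optimality claim.

Robust or efficient estimators are now available for several *marginal* quantities: event counts and survival probabilities (Baer et al., 2023), the two forms of the while-alive estimand (Fang, Zhao and Li, 2026; Ragni et al., 2026), and the average hazard (Meng et al., 2026). For regression, Cortese and Scheike (2026) derive the best censoring augmentation of the proportional means estimating function, and approximate it with frailty models or finitely many regressors. For unrestricted coefficient curves, the closest work is the temporal process regression of Fine, Yan and Kosorok (2004). They prove weak convergence under working independence and identify the optimum within a class of estimating equations. To our knowledge, no estimator of the while-alive regression curve has been shown to be efficient among all regular estimators.

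Theorem 1 below provides such an estimator. It covers the spline model and the unrestricted model, and needs no working model for the events and no smoothness of their law in the covariates. Theorem 2 shows that the censoring model can be removed for the average hazard, and for no other choice of event weights.

The construction combines known ideas: optimal instruments (Chamberlain, 1987), censoring augmentation (Robins and Rotnitzky, 1992), regularization of a continuum of moment restrictions (Carrasco and Florens, 2000; Kremer et al., 2022), and control variates for a family of responses (Plassier, Portier and Segers, 2020). The negative half of Theorem 2 uses the mixing device of Robins and Ritov (1997).

## 2 A motivating example

Other truncation times can be informative about $\beta(t)$ even when the shape of $\beta$ is unrestricted. Let $Z=(1,Z_2,Z_3)^\top$, where the treatment $Z_2$ and a marker $Z_3$ are independent Bernoulli$(1/2)$ variables. Suppose that nobody dies by time 2 and that censoring is independent and standard exponential. Events of weight one follow a Poisson process with rate $\delta+Z_3$ on $(0,1]$ and rate $\delta+1-Z_3$ on $(1,2]$, where $\delta>0$. The while-alive model then holds with the identity link.

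If the model is imposed only at $t=2$, every regular estimator of $\beta_2(2)$ has asymptotic variance at least 1, whatever instrument or augmentation it uses. This includes the FUL estimator with one step function per stacking time. Our estimator, applied to the times $\{1,2\}$ or $[1,2]$, has asymptotic variance below $30\delta$. Both claims are proved in Appendix A.4.

## 3 Methods

### 3.1 While-alive model and observed data

Let $D>0$ be the time of death and $N_D(t)=I(D\le t)$. The processes $N_1,\dots,N_K$ count recurrent events, start at zero and stop at $D$. Write $\mathcal H(t)$ for the event history and $Z\in\mathbb R^p$ for the covariates. For nonnegative weights, not all zero, put
$$N=\sum_kN_k+N_D,\qquad L=\sum_kw_kN_k+w_DN_D,\qquad \nu(t\mid Z)=E(D\wedge t\mid Z).$$
The while-alive loss rate is $E\{L(t)\mid Z\}/\nu(t\mid Z)$. With link $\eta$ and $g=\eta^{-1}$, the regression model is
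$$E\{\varepsilon_t(\beta_0)\mid Z\}=0\quad(t\in\mathcal T),\qquad \varepsilon_t(\beta)=L(t)-g\{\beta(t)^\top Z\}(D\wedge t).\tag{1}$$
The set $\mathcal T$ is a finite subset of $(0,\tau]$ or an interval $[t_0,\tau]$ with $t_0>0$, and $\omega$ is the uniform distribution on it.

We assume $\beta_0\in\mathcal B=\mathcal B_1\times\dots\times\mathcal B_p$, where each $\mathcal B_j$ is either all of $C(\mathcal T)$ or a finite-dimensional space of Lipschitz functions on $\mathcal T$. Let $Q$ be the orthogonal projection of $L_2(\omega)^p$ onto $\mathcal B^\perp$.

The full data are $X=\{Z,\mathcal H(\tau)\}$. Given $X$, the censoring time $C$ has hazard
$$\lambda_0^C(u)\exp\{\theta_0^\top V(u)\},\qquad u\le D\wedge\tau,\tag{2}$$
where $V(u)$ is a known function of $u$, $Z$ and $\mathcal H(u-)$. The setting of FUL is the case of finite $\mathcal T$, a spline space $\mathcal B$, and $V=Z$.

Put $U=D\wedge C$ and $N^C(u)=I(C\le u,\,C<D)$. We observe $n$ independent copies of $O=\{Z,U\wedge\tau,N^C(\tau),\mathcal H(U\wedge\tau)\}$. With $d\Lambda_0=\lambda_0^C\,du$, define
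$$R(u)=I(U\ge u)e^{\theta_0^\top V(u)},\quad A(t)=\int_0^tR\,d\Lambda_0,\quad M=N^C-A,\quad W_t=\{1-N^C(t)\}e^{A(t)}.$$
Then $M$ is a martingale for the filtration generated by $X$ and $N^C$, and $E(W_t\mid X)=1$. Write
$$\varepsilon_t=\varepsilon_t(\beta_0),\qquad F_t=W_t\varepsilon_t,\qquad d_t=\dot g\{\beta_0(t)^\top Z\}\,\nu(t\mid Z).$$
We use $P$ for expectation, $\mathbb P_n$ for the sample mean, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Time integrals without limits are over $[0,\tau]$.

### 3.2 The adjusted estimator

Fit (2) by partial likelihood and the Breslow estimator, giving $\hat A$, $\hat M$ and $\hat W$. For each $t$, let $\tilde\beta(t)$ solve the landmark equation of FUL,
$$\mathbb P_n\,Z\hat W_t\,\varepsilon_t(\beta)=0.\tag{3}$$
We adjust $\tilde\beta$ by the restrictions that (3) leaves unused.

Represent the state of a patient at time $u$ by
$$\Xi(u)=\big(u,\ Z,\ \{N_k(\cdot)I(\cdot<u)\}_{k\le K}\big)\in\mathbb R^{1+p}\times L_2[0,\tau]^K.$$
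Let $\mathbb K$ be the reproducing kernel Hilbert space of $\exp(-\|x-x'\|^2)$ on this space, and put $\chi_u=\exp\{-\|\Xi(u)-\cdot\|^2\}\in\mathbb K$. Note that $\chi_0$ depends only on $Z$. The statistic
$$\bar m=\Big(t\mapsto\mathbb P_n\chi_0\hat W_t\varepsilon_t(\tilde\beta),\ \ \mathbb P_n\!\int\chi_u\,d\hat M(u),\ \ Q\tilde\beta\Big)$$
lies in the Hilbert space $L_2(\omega;\mathbb K)\times\mathbb K\times L_2(\omega)^p$. Its components measure departures from (1), from (2) and from $\mathcal B$.

For a Hilbert-valued process $b(u)$ determined by $O$, define
$$\Gamma b=\int\frac{P(bR)}{PR}\,dM+\Big[\int P\{bR(V-\bar v)^\top\}\,d\Lambda_0\Big]I_\theta^{-1}\xi,\tag{4}$$
where $\bar v=P(RV)/PR$, $\xi=\int(V-\bar v)\,dM$ and $I_\theta=\int P\{R(V-\bar v)^{\otimes2}\}\,d\Lambda_0$. For $f=Z$ or $f=\chi_0$, let
$$\mathsf E_t[f]=fF_t+\Gamma\{I(\cdot\le t)fF_t\},\qquad \mathsf D_t[f]=P\big[fW_t\,\dot g\{\beta_0(t)^\top Z\}(D\wedge t)Z^\top\big]=E(fd_tZ^\top).$$
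With $\Omega_t=\mathsf D_t[Z]$, the influence functions of $\tilde\beta$ and $\bar m$ will be
$$\phi_t=\Omega_t^{-1}\mathsf E_t[Z],\qquad m=\Big(t\mapsto\mathsf E_t[\chi_0]-\mathsf D_t[\chi_0]\phi_t,\ \ \int\chi_u\,dM(u)-\Gamma\chi,\ \ Q\phi\Big).$$

Obtain $\hat\phi_{it}$ and $\hat m_i$ by replacing $(P,\beta_0,\theta_0,\Lambda_0)$ with $(\mathbb P_n,\tilde\beta,\hat\theta,\hat\Lambda_0)$. Let $\mathbf G=(\langle\hat m_i,\hat m_j\rangle)_{i,j\le n}$. For a penalty $\lambda>0$, our estimator is
$$\hat\beta(t)=\tilde\beta(t)-\sum_{i=1}^n\varpi_i\hat\phi_{it},\qquad \varpi=(\mathbf G+n\lambda\mathbf I)^{-1}\big(\langle\hat m_i,\bar m\rangle\big)_{i\le n}.\tag{5}$$
The correction is the prediction at $\bar m$ from a ridge regression of $\hat\phi_{it}$ on $\hat m_i$. The residuals of that regression are $\hat\psi_{it}=\sum_j\mathbf H_{ij}\hat\phi_{jt}$, where $\mathbf H=n\lambda(\mathbf G+n\lambda\mathbf I)^{-1}$.

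### 3.3 Asymptotic properties

The following conditions involve a finite constant $c_0$.

(i) $Z$ is bounded and $E(ZZ^\top)$ is nonsingular. The function $g$ is twice continuously differentiable on $\mathbb R$, has $\dot g>0$, and takes some positive values.

(ii) $E[N(\tau)^3\{N(t)-N(t')\}\mid Z]\le c_0(t-t')$ for $0\le t'\le t\le\tau$.

(iii) $\lambda_0^C$ is bounded, $P(D>\tau)>0$, and $I_\theta$ is nonsingular. The process $V$ is left-continuous, with supremum and total variation bounded by a constant.

(iv) $P\{N(\tau)=0\mid Z\}\ge1/c_0$. For some event type of positive weight, possibly death, the conditional probability given $Z$ that the history consists of a single event of that type in $du$ is at least $du/c_0$ on $[0,\tau]$.

Conditions (ii) and (iv) hold, for example, in a shared gamma frailty model whose baseline intensities are bounded above and away from zero. Condition (iv) is needed only for the lower bound.

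Regularity of an estimator refers to submodels of (1) and (2), indexed by $\epsilon$, of the following kind. The law of $X$ is differentiable in quadratic mean, with $Z$ and $EN(\tau)^2$ uniformly bounded. The coefficient is $\beta_0+\epsilon h+o(\epsilon)$ in the supremum norm. The hazard (2) is multiplied by $\exp[\epsilon\{a_0(u)+c^\top V(u)\}]$ with $a_0$ bounded.

Let $\mathcal N$ be the closure in $L_2(P)$ of the variables $\langle a,m\rangle$. Let $\psi_t$ be the residual of $\phi_t$ after coordinatewise projection on $\mathcal N$.

**Theorem 1.** *Assume (1), (2) and (i)–(iii). Let $\lambda$, possibly data dependent, satisfy $\lambda\to0$ and $n\lambda^3\to\infty$ in probability.*

*(a) For each $t$, $\sqrt n\{\hat\beta(t)-\beta_0(t)\}=\mathbb G_n\psi_t+o_p(1)$. The process $\sqrt n(\hat\beta-\beta_0)$ converges weakly in $\ell^\infty(\mathcal T)^p$ to a continuous centered Gaussian process $\mathbb W$ with covariance $E(\psi_t\psi_{t'}^\top)$. The estimator $\mathbb P_n\hat\psi_t\hat\psi_{t'}^\top$ of this covariance is uniformly consistent.*

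*(b) If (iv) also holds, $\hat\beta$ is regular and efficient. That is, the tight limit in $\ell^\infty(\mathcal T)^p$ of any regular estimator is distributed as $\mathbb W$ plus an independent process.*

*(c) In the setting of FUL, the asymptotic covariance matrix of their estimator of $\{\beta_0(t)\}_{t\in\mathcal T}$ minus that of $\hat\beta$ is nonnegative definite.*

The proof occupies Appendices A.1–A.4. Section 2 shows that the variance ratio in (c) is unbounded.

**Remark 1.** For finite $\mathcal T$, parts (a) and (c) use (ii) only through $EN(\tau)^4<\infty$, and the bound on $\lambda_0^C$ only through $\Lambda_0(\tau)<\infty$. Also $Q\psi=0$, because linear functionals of $Q\phi$ lie in $\mathcal N$. Hence $\hat\beta-Q\hat\beta$ obeys the spline restrictions exactly and has the same limit.

**Remark 2.** In the arXiv statement of FUL's Theorem 1, the censoring corrections are integrated up to the stacking time $t_v$. The expansion from which they are derived stops at $U\wedge t_v$. Part (c) refers to the latter, which we rederive in Appendix A.1.

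## 4 Extension to unrestricted censoring

We now ask whether (2) can be replaced by conditional independence alone. Fix $p\ge2$, a link as in (i), and the weights. Let $\mathcal L$ be the set of curves $[0,\tau]\to\mathbb R^p$ with supremum norm and Lipschitz constant at most $c_0$. Let $\mathcal Q(c_0)$ be the set of laws such that:

- (1) holds on $(0,\tau]$ with $\beta_0\in\mathcal L$, and (ii) and (iv) hold;
- $|Z|\le c_0$ and $E(ZZ^\top)\succeq\mathbf I/c_0$;
- $C$ is independent of $\mathcal H(\tau)$ given $Z$, and its conditional hazard is any measurable function bounded by $c_0$.

Since truncation times near zero are now included, we weight the error by $t$:
$$\mathcal R_n=\inf_{\hat\beta}\ \sup_{\mathcal Q(c_0)}\ E\sup_{0<t\le\tau}t\,|\hat\beta(t)-\beta_0(t)|.$$

**Theorem 2.**

*(a) Suppose that all $w_k=0$, and discard the recurrent events from the data. Then $\mathcal R_n=O(n^{-1/2})$. Moreover, there is an estimator such that, at every law in $\mathcal Q(c_0)$, $\sqrt n\,t\{\hat\beta(t)-\beta_0(t)\}$ converges weakly in $\ell^\infty(0,\tau]^p$ to a centered Gaussian process. This estimator is efficient in the model $\bigcup_c\mathcal Q(c)$.*

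*(b) If some $w_k>0$ and $c_0$ is sufficiently large, then $\inf_n\mathcal R_n>0$.*

The proof is in Appendices A.5 and A.6. In case (a), the curve $\beta_0$ determines the survival distribution through a differential equation, which yields a residual free of the censoring law. In case (b), patients can share a loss rate and differ in survival. Some structure on censoring or on the events, such as (2), is then necessary.

## 5 Practical considerations

The weights $\varpi$ in (5) are common to all times and coefficients, so the adjustment requires one $n\times n$ linear solve. The entries of $\mathbf G$ are computed from kernel evaluations and integrals over $\omega$. If $\mathcal B=C(\mathcal T)^p$, there are no knots to select. The penalty may be chosen by any rule, including cross-validation, within an interval whose endpoints satisfy the rate conditions.

For simultaneous inference, let $\mathcal T_n$ equal $\mathcal T$ if it is finite, and a grid of $n$ equally spaced points otherwise. Put $\hat\sigma_j(t)^2=\mathbb P_n\hat\psi_{t,j}^2$ and draw independent standard normal $\zeta_1,\dots,\zeta_n$. Let $\hat q$ be the conditional $1-\alpha$ quantile of
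$$\max_{t\in\mathcal T_n}\Big|n^{-1/2}\sum_i\zeta_i\hat\psi_{it,j}\Big|\Big/\hat\sigma_j(t).$$

**Corollary 1.** *Under the conditions of Theorem 1(a), if $E\psi_{t,j}^2>0$ on $\mathcal T$, the band $\hat\beta_j(t)\pm\hat q\,\hat\sigma_j(t)/\sqrt n$ covers $\beta_{0j}$ on all of $\mathcal T$ with probability tending to $1-\alpha$.*

## 6 Discussion

The efficiency gain has three sources: the weighting of covariate values, the histories of censored patients, and the correlation between truncation times. The regression (5) captures all three at once. Like any use of overidentifying restrictions, it relies on (1) being correct throughout $\mathcal T$.

The results concern independent patients, and the efficiency statements are asymptotic. We have not studied finite-sample performance, and the approach to the bound may be slow when the optimal weights are rough functions of the covariates. Efficiency for clustered data is not settled here.

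# Appendix

The symbol $\lesssim$ denotes inequality up to a constant, and outer probability is used where needed. Besides elementary martingale inequalities, we use the following results.

**(T1)** A class with finite $L_2$ bracketing integral is Donsker. If it has envelope $F$, then $E\sup|\mathbb G_nf|\lesssim\int_0^{\|F\|_2}\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$ (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35).

**(T2)** Balls of Lipschitz functions on an interval, and balls of $C^p$ functions on a ball of $\mathbb R^p$, have uniform-norm entropy $O(1/\epsilon)$. Balls of functions of bounded variation have $L_2$ bracketing entropy $O(1/\epsilon)$ for every probability measure (VW, Theorems 2.7.1 and 2.7.5).

**(T3)** A separable sub-Gaussian process that vanishes at some point of an index set of diameter $\delta$ has expected absolute supremum $\lesssim\int_0^\delta\{\log N(\epsilon)\}^{1/2}d\epsilon$ (VW, Corollary 2.2.8).

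**(T4)** Suppose the scores of a family of submodels, each differentiable in quadratic mean, form a linear space $\mathcal S_0$. Suppose the parameter has derivative $t\mapsto E(s\psi_t)$ in the supremum norm along the submodel with score $s$, where $\sup_t\|\psi_t\|_2<\infty$ and the coordinates of $\psi_t$ lie in $\overline{\mathcal S_0}$. Then the tight limit of any regular estimator is the sum of a centered Gaussian process with covariance $E(\psi_t\psi_{t'}^\top)$ and an independent process (VW, Theorem 3.11.2).

## A.1 Expansions under the Cox model for censoring

Put $B=1+N(\tau)$, so that $EB^4<\infty$. The matrices $\Omega_t$ are uniformly positive definite. Subtracting the equations $E(Z\varepsilon_t)=0$ at two times, and using (ii) and the mean value theorem, shows that $\beta_0$ is Lipschitz. Hence so are $d_t$ and $\Omega_t$.

A process whose supremum and variation are $\lesssim B$ is a difference of nonnegative nondecreasing processes $x\lesssim B$. For these,
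$$E\{x(t)-x(t')\}^4\le E[x(\tau)^3\{x(t)-x(t')\}]\qquad(t'\le t).$$
Partitioning time into intervals and points according to the monotone function $E\{x(\tau)^3x(t)\}$ gives polynomially many $L_4$ brackets. By (T1), products of two such processes, indexed by two times, form Donsker classes. This applies to $R(u)V(u)^{\otimes k}$ and to its products with $ZF_t$.

**Lemma 1.** *Let $\sup_u\|b(u)\|\lesssim B$ and $\max_i\sup_u\|\hat b_i(u)-b_i(u)\|/B_i=O_p(n^{-1/2})$. Then:*

*(a) $\max_i\sup_t|\hat A_i(t)-A_i(t)|=O_p(n^{-1/2})$.*

*(b) $\mathbb P_n\int b\,d(\hat A-A)=\mathbb P_n\Gamma b+O_p(n^{-1})$.*

*(c) $\mathbb P_n\|\hat\Gamma\hat b-\Gamma b\|^2=O_p(n^{-1})$.*

*(d) For $b_t(u)=I(u\le t)ZF_t$, part (b) holds uniformly in $t$ with remainder $o_p(n^{-1/2})$. Part (c) holds uniformly in $t$ if its hypothesis does.*

*Proof.* Write $r=PR$, $r_n=\mathbb P_nR$, $\bar V=\mathbb P_n(RV)/r_n$, $\bar N=\mathbb P_nN^C$ and $\bar M=\mathbb P_nM$. The function $r$ is bounded away from zero. The differences $r_n-r$ and $\bar V-\bar v$ are uniformly $O_p(n^{-1/2})$, and $|d\bar M|\lesssim d\bar N+d\Lambda_0$.

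Under (iii), $\hat\theta-\theta_0=O_p(n^{-1/2})$ (Andersen and Gill, 1982). The normalized partial likelihood score at $\theta_0$ is $\mathbb P_n\xi-\int(\bar V-\bar v)\,d\bar M$. The last integral has predictable variation $O_p(n^{-2})$, so it is $O_p(n^{-1})$ by Lenglart's inequality. Between $\theta_0$ and $\hat\theta$, the normalized observed information is $I_\theta+O_p(n^{-1/2})$. Therefore
$$\hat\theta-\theta_0=I_\theta^{-1}\mathbb P_n\xi+O_p(n^{-1}).$$
Expand $d\hat A_i=\hat R_i\,d\bar N/\mathbb P_n\hat R$ in $\theta$ and use $d\bar N=d\bar M+r_n\,d\Lambda_0$. Uniformly in $i$ and time,
$$d(\hat A_i-A_i)=R_i\frac{d\bar M}{r_n}+R_i(V_i-\bar v)^\top(\hat\theta-\theta_0)\Big(d\Lambda_0+\frac{d\bar M}{r_n}\Big)+O_p(n^{-1})\,d\bar N.\tag{A1}$$

For bounded deterministic Hilbert-valued $\pi$, Doob's inequality gives $\sup_t\|\int_0^t\pi\,d\bar M/r\|=O_p(n^{-1/2})$. The same then holds with $r_n$ in place of $r$. Since $R_i$ and $R_iV_i$ have bounded variation, integration by parts in (A1) gives
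$$\max_i\sup_t\Big\|\int_0^t\pi\,d(\hat A_i-A_i)\Big\|=O_p(n^{-1/2}),\tag{A2}$$
and likewise with $V_i$ in place of $\pi$. This proves (a).

For any process $y$ with $\sup_u\|y(u)\|\lesssim B$,
$$E\int\|(\mathbb P_n-P)y(u)\|^2\,d(\bar N+\Lambda_0)(u)=O(n^{-1}).\tag{A3}$$
Indeed, by symmetry $\bar N$ can be replaced by $N_1^C$. The first observation contributes $O(B_1/n)$ to the centered mean, and the others are independent of $N_1^C$.

Now put $\pi=P(bR)/r$ and $y=(b-\pi)R$, so that $Py=0$. The first term of (A1) contributes to the left side of (b) the quantity
$$\int\pi\,d\bar M+\int\mathbb P_ny\,\frac{d\bar M}{r}+\int\mathbb P_ny\,\Big(\frac1{r_n}-\frac1r\Big)d\bar M.\tag{A4}$$
The middle term is a V-statistic whose square-integrable kernel $\int y_i\,dM_j/r$ is centered in each argument, so it is $O_p(n^{-1})$. The last term is $O_p(n^{-1})$ by (A3). By (A3) and Doob's inequality,
$$\int\mathbb P_n\{bR(V-\bar v)^\top\}\Big(d\Lambda_0+\frac{d\bar M}{r_n}\Big)=\int P\{bR(V-\bar v)^\top\}\,d\Lambda_0+O_p(n^{-1/2}).\tag{A5}$$
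Together with the expansion of $\hat\theta$, this proves (b).

For (c), the error in the first term of (4) is $\int(\hat\pi-\pi)\,d\hat M_i-\int\pi\,d(\hat A_i-A_i)$. With probability tending to one, $d\hat A_i\lesssim d\bar N$. Hence the first integral has empirical mean square $\lesssim\int\|\hat\pi-\pi\|^2d\bar N$, which is $O_p(n^{-1})$ by (A3). The second integral is covered by (A2). In the second term of (4), each of the three factors is estimated within $O_p(n^{-1/2})$. This follows from the argument for (A5) for the first two factors, and from (A2) for $\xi_i$.

For (d), the Donsker property supplies the bounds from (A3) uniformly in $(t,u)$. The deterministic integrands have variation in $u$ bounded uniformly in $t$, so integration by parts replaces Doob's inequality.

It remains to treat the middle term of (A4), which is $n^{-1/2}\int_0^tz_n(t,u)\,d\bar M(u)$ with
$$z_n(t,u)=\mathbb G_n\big[\{ZF_t-P(ZF_tR(u))/r(u)\}R(u)\big]/r(u).$$
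Fix $\delta>0$. By asymptotic equicontinuity, there is a finite partition of $[0,\tau]$ into intervals and points with the following property: eventually, with probability at least $1-\delta$, every $z_n(t,\cdot)$ oscillates by at most $\delta$ on each cell. On that event the integral is $\lesssim\delta+O_p(\sup|\bar M|)$ uniformly in $t$. As $\delta$ is arbitrary, it is $o_p(1)$. ∎

The left side of (3) is the gradient of a concave function of $\beta(t)$. Its value at $\beta_0(t)$ is uniformly $O_p(n^{-1/2})$. On the unit ball about $\beta_0(t)$, its negative derivative dominates a positive multiple of $\mathbb P_n\{1-N^C(\tau)\}(D\wedge\min\mathcal T)ZZ^\top$. Thus, with probability tending to one, $\tilde\beta(t)$ exists and is unique for all $t$, and $\|\tilde\beta-\beta_0\|_\infty=O_p(n^{-1/2})$.

We have $\hat W_t=W_t\exp\{\hat A(t)-A(t)\}$. For any $\beta$ within $O_p(n^{-1/2})$ of $\beta_0$, Taylor expansion therefore gives, uniformly in $t$,
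$$\begin{aligned}\mathbb P_nf\hat W_t\varepsilon_t(\beta)={}&\mathbb P_nfF_t+\mathbb P_n\int_0^tfF_t\,d(\hat A-A)\\&-\mathbb P_n\big[fW_t\dot g\{\beta_0(t)^\top Z\}(D\wedge t)Z^\top\big](\beta-\beta_0)(t)+O_p(n^{-1}).\end{aligned}\tag{A6}$$
The last sample mean is $\mathsf D_t[f]+O_p(n^{-1/2})$ in $L_2(\omega)$, and uniformly in $t$ when $f=Z$.

Apply Lemma 1(b) to the $L_2(\omega)$-valued process $b(u)=\{t\mapsto I(u\le t)fF_t\}$. With $f=Z$ this gives $\tilde\beta-\beta_0=\mathbb P_n\phi+O_p(n^{-1})$ in $L_2(\omega)$. With $f=\chi_0$, and then with $b(u)=\chi_u$, it gives $\bar m=\mathbb P_nm+O_p(n^{-1})$. Using also parts (c) and (d), we obtain the following with $\varrho_n=n^{-1/2}$:
$$\begin{gathered}\|\tilde\beta-\beta_0-\mathbb P_n\phi\|_\infty=o_p(n^{-1/2}),\qquad\|\bar m-\mathbb P_nm\|=O_p(n^{-3/4}),\\ \sup_t\mathbb P_n|\hat\phi_t-\phi_t|^2+\mathbb P_n\|\hat m-m\|^2=O_p(\varrho_n^2).\end{gathered}\tag{A7}$$

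Finally, let $\upsilon(t)=N(t)+B\{t+N^C(t)\}$, or $\upsilon(t)=Bt$ when $\mathcal T$ is finite. The definitions, (ii) and (iii) give
$$|\phi_t|+\|m\|+\upsilon(t)\lesssim B,\qquad|\phi_t-\phi_{t'}|\lesssim|\upsilon(t)-\upsilon(t')|,\qquad E\{B|\upsilon(t)-\upsilon(t')|\}\lesssim|t-t'|.\tag{A8}$$

## A.2 Proof of weak convergence and of the coverage of the bands

**Lemma 2.** *Let $\mathcal T$ be finite or a compact interval. Suppose that centered $\phi_t$ and $m$ satisfy (A7) and (A8), where $EB^4<\infty$, $\upsilon\ge0$ is nondecreasing, and $\varrho_n$ is $n^{-1/2}$ or $n^{-1/4}$. If $\lambda\to0$ and $\lambda^3/\varrho_n^2\to\infty$ in probability, then the estimator (5) satisfies the conclusions of Theorem 1(a) and Corollary 1.*

*Proof.* All approximations are coordinatewise, so we treat $\phi_t$ as scalar. By (A8), $\|\phi_t-\phi_{t'}\|_2^2\lesssim|t-t'|$. Put
$$\Sigma=E(m\otimes m),\qquad c_t=E(\phi_tm),\qquad a_{\lambda t}=(\Sigma+\lambda)^{-1}c_t.$$
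Let $\hat\Sigma,\hat c_t,\hat a_t$ be the empirical versions based on $\hat\phi$ and $\hat m$. Then $\hat\beta(t)=\tilde\beta(t)-\langle\hat a_t,\bar m\rangle$.

*Step 1: the ridge coefficient.* By (A7) and the fourth moment, $\|\hat\Sigma-\Sigma\|=O_p(\varrho_n)$. Divide time into $k$ equal cells and choose a point of $\mathcal T$ in each cell that meets $\mathcal T$. At those points, $\max\|(\mathbb P_n-P)\phi_tm\|=O_p\{(k/n)^{1/2}\}$. By (A8), the oscillation within cells is $O(1/k)+O_p\{(k/n)^{1/2}\}$. Taking $k\asymp n^{1/3}$ gives $\sup_t\|\hat c_t-c_t\|=O_p(\varrho_n+n^{-1/3})$.

Let $(\sigma_k,\mathsf e_k)$ be the eigenpairs of $\Sigma$ with $\sigma_k>0$. The variables $u_k=\sigma_k^{-1/2}\langle\mathsf e_k,m\rangle$ form an orthonormal basis of $\mathcal N$. With $\gamma_{kt}=E(\phi_tu_k)$,
$$a_{\lambda t}=\sum_k\frac{\sigma_k^{1/2}}{\sigma_k+\lambda}\gamma_{kt}\mathsf e_k,\qquad\|a_{\lambda t}\|\le\lambda^{-1/2}\|\phi_t\|_2.$$
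The identity $\hat a_t-a_{\lambda t}=(\hat\Sigma+\lambda)^{-1}\{\hat c_t-c_t-(\hat\Sigma-\Sigma)a_{\lambda t}\}$ yields
$$\sup_t\|\hat a_t-a_{\lambda t}\|\le\lambda^{-1}O_p(\varrho_n+n^{-1/3})+\lambda^{-3/2}O_p(\varrho_n)=o_p(1).$$
The $O_p$ terms do not involve $\lambda$, so this holds for random $\lambda$. By (A7), uniformly in $t$,
$$\sqrt n\{\hat\beta(t)-\beta_0(t)\}=\mathbb G_n\phi_t-\langle a_{\lambda t},\mathbb G_nm\rangle+o_p(1).\tag{A9}$$

*Step 2: uniformity in time and penalty.* This step uses the ordering of ridge smoothers (cf. Kneip, 1994). Fix $\kappa>0$. For $n^{-1/2}\le\lambda\le\kappa$, let $\Delta_{\lambda t}=a_{\lambda t}-a_{\kappa t}$. In the norm $\|a\|_n^2=\langle a,\Sigma a\rangle+n^{-1/2}\|a\|^2$, its orthonormal coordinates are $q_k(\lambda)\gamma_{kt}$, where
$$q_k(\lambda)=\frac{\{\sigma_k(\sigma_k+n^{-1/2})\}^{1/2}}{\sigma_k+\lambda}\cdot\frac{\kappa-\lambda}{\sigma_k+\kappa}\in\Big[0,\frac{\kappa}{\sigma_k+\kappa}\Big].$$
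Hence
$$\|\Delta_{\lambda t}\|_n^2\le\delta(\kappa)^2:=\sup_t\sum_k\frac{\kappa^2\gamma_{kt}^2}{(\sigma_k+\kappa)^2}.$$
By Dini's theorem, $\delta(\kappa)\to0$ as $\kappa\to0$. Each $q_k$ is nonincreasing with values in $[0,1]$, so
$$\|\Delta_{\lambda t}-\Delta_{\lambda t'}\|_n^2\lesssim|t-t'|,\qquad\|\Delta_{\lambda t}-\Delta_{\lambda't}\|_n^2\le\big|\,\|\Delta_{\lambda t}\|_n^2-\|\Delta_{\lambda't}\|_n^2\big|.$$
Thus the set of all $\Delta_{\lambda t}$, which contains zero, has covering number $O(\epsilon^{-4})$ uniformly in $n$ and $\kappa$.

For every $a$,
$$\mathbb P_n\langle a,m\rangle^2\le\big(1+\sqrt n\,\|\mathbb P_n(m\otimes m)-\Sigma\|\big)\|a\|_n^2,\tag{A10}$$
and the first factor has bounded expectation. Symmetrization and (T3), applied conditionally on the data, give
$$E\sup_{\lambda,t}|\langle\Delta_{\lambda t},\mathbb G_nm\rangle|\lesssim\int_0^{2\delta(\kappa)}\{\log(2+1/\epsilon)\}^{1/2}d\epsilon.\tag{A11}$$

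*Step 3: the limit.* Let $\psi_t^\kappa=\phi_t-\langle a_{\kappa t},m\rangle$. This class is Donsker: the first term has variation $\lesssim B$, and the second has increments $\lesssim\kappa^{-1/2}|t-t'|^{1/2}B$. By (A9) and (A11), $\sqrt n(\hat\beta-\beta_0)-\mathbb G_n\psi^\kappa$ tends to zero in probability in the supremum norm, as $n\to\infty$ and then $\kappa\to0$.

The difference $\psi^\kappa_t-\psi_t=\sum_k\kappa(\sigma_k+\kappa)^{-1}\gamma_{kt}u_k$ has $L_2$ norm at most $\delta(\kappa)$. Both it and $\psi_t$ have $L_2$ increments $\lesssim|t-t'|^{1/2}$. By (T3), $\mathbb W$ has a continuous version, and the Gaussian limits of $\mathbb G_n\psi^\kappa$ converge to it in the supremum norm. This proves weak convergence. The pointwise expansion follows from $E\{\mathbb G_n(\psi_t^\kappa-\psi_t)\}^2\le\delta(\kappa)^2$.

*Step 4: covariance and bands.* Write
$$\hat\psi_t-\psi_t^\kappa=(\hat\phi_t-\phi_t)-\langle\hat a_t,\hat m-m\rangle-\langle\hat a_t-a_{\lambda t},m\rangle-\langle\Delta_{\lambda t},m\rangle.$$
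By (A7), Step 1 and (A10), its $L_2(\mathbb P_n)$ norm is $o_p(1)+O_p(1)\delta(\kappa)$ uniformly in $t$. The products $\psi_t^\kappa\psi_{t'}^\kappa$ have finite $L_1$ bracketing numbers and so obey the uniform law of large numbers. Letting $\kappa\to0$ proves uniform consistency of the covariance.

Given the data, the multiplier process is Gaussian, so its finite-dimensional laws converge. It equals $n^{-1/2}\sum_i(\mathbf H\zeta)_i\hat\phi_{it}$, and $\mathbf H^2\preceq\mathbf I$. By Anderson's inequality, its modulus of continuity on $\mathcal T_n$ is stochastically smaller than that of $n^{-1/2}\sum_i\zeta_i\hat\phi_{it}$.

On $\mathcal T_n$, the latter process differs from $n^{-1/2}\sum_i\zeta_i\phi_{it}$ by $O_p(\varrho_n\sqrt{\log n})$. The multiplier process of a Donsker class converges conditionally in probability (VW, Theorem 2.9.6), so conditional tightness follows. The absolute supremum of a continuous Gaussian process with unit variances has a continuous distribution (Chernozhukov et al., 2014, Corollary 2.1). This gives the stated coverage. ∎

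Taking $\varrho_n=n^{-1/2}$ proves Theorem 1(a) and Corollary 1.

## A.3 Proof of efficiency

We first record a property of the kernel. If a finite signed measure $\mu$ satisfies $\int e^{-\|x-y\|^2}\mu(dx)=0$ for all $y$, then every finite-dimensional projection of $e^{-\|x\|^2}\mu(dx)$ has zero Laplace transform. Hence $\mu=0$. It follows that $\mathbb K$ is dense in $L_2$ of any finite measure. It also follows that $E(\chi_0Y)=0$ implies $E(Y\mid Z)=0$ for integrable $Y$.

Let $\mathcal C$ be the closed space of square-integrable variables $\int a\{\Xi(u)\}\,dM(u)$. Let $\mathcal C_0$ be the closed subspace with integrands $a_0(u)+c^\top V(u)$, and let $\Pi_0$ be the projection on it. Define $\mathcal S$ as the set of centered $s\in L_2(P)$ with $s\perp\mathcal C$ such that, for some $h\in\mathcal B$,
$$E(sF_t\mid Z)=d_tZ^\top h(t)\qquad(t\in\mathcal T).\tag{A12}$$

**Lemma 3.** *Among centered variables, $\mathcal S$ is the orthogonal complement of $\mathcal C_0+\mathcal N$. The coordinates of $\psi_t$ belong to $\mathcal S$, and $h(t)=E(s\phi_t)=E(s\psi_t)$ in (A12).*

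*Proof.* For scalar $b$, formula (4) and the martingale isometry show that $\Gamma b\in\mathcal C_0$, and that $E(\Gamma b\int a\,dM)=E\int ba\,dA$ whenever $\int a\,dM\in\mathcal C_0$. Since $F_tN^C(t)=0$ and the increments of $M$ after $t$ are conditionally centered,
$$E\Big(fF_t\int a\,dM\Big)=-E\int_0^tfF_t\,a\,dA.$$
Therefore $\mathsf E_t[f]=(1-\Pi_0)(fF_t)$, and the second component of $m$ is $(1-\Pi_0)\int\chi\,dM$. In particular, $\phi_t$ and $\mathcal N$ are orthogonal to $\mathcal C_0$.

Take a centered $s\perp\mathcal C_0$ and put $h(t)=E(s\phi_t)$, which is continuous. By the kernel property and continuity in $t$, orthogonality of $s$ to the three components of $m$ is equivalent, respectively, to (A12), to $s\perp\mathcal C$, and to $h\in\mathcal B$. Conversely, multiplying (A12) by $Z$ and taking expectations forces $h(t)=E(s\phi_t)$. The remaining claims follow from the definition of $\psi_t$. ∎

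The next fact is standard in coarsened data theory (Robins and Rotnitzky, 1992). We include its short proof.

**Lemma 4.** *A variable $s\in L_2(P)$ is orthogonal to $\mathcal C$ if and only if $s=E(s^F\mid O)$ for some square-integrable $s^F(X)$. In that case $E(sF_t\mid Z)=E(s^F\varepsilon_t\mid Z)$.*

*Proof.* The full data are observed with conditional probability bounded away from zero. So $s^F\mapsto E(s^F\mid O)$ is bounded below, and its range is the orthogonal complement of $\{f(O):E(f\mid X)=0\}$. The latter space contains $\mathcal C$.

Conversely, take $f$ in that space, and write $f=f_1\{\Xi(C)\}$ when $N^C(\tau)=1$. Then $E\int f_1^2\,dA<\infty$. For $u\le U$, the variable
$$a(u)=f_1\{\Xi(u)\}+\int_0^ue^{A(u)-A(v)}f_1\{\Xi(v)\}\,dA(v)$$
is a function of $\Xi(u)$ and solves $a(u)-\int_0^ua\,dA=f_1\{\Xi(u)\}$. Thus $f-\int a\,dM$ vanishes on censored observations and has the form $\{1-N^C(\tau)\}f_2(X)$. Its conditional mean given $X$ is zero, so $f_2=0$ and $f\in\mathcal C$.

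The last claim follows from $E(W_t\mid X)=1$. ∎

It remains to show that a dense subset of $\mathcal S$ consists of scores of submodels satisfying all the restrictions (1) exactly.

Extend a function $q(t,Z)$ from $\mathcal T$ to $[0,\tau]$ by setting $q(0,Z)=0$, interpolating linearly, and keeping it constant after $\max\mathcal T$. For $k\in\{2,\infty\}$, let $[q]_k$ be the $L_k(dt\times P)$ norm of $\partial_tq$. Interpolation does not increase these norms. Multiplication by a bounded function that is uniformly Lipschitz in $t$ is continuous for them. Coefficient curves are extended in the same way.

*Step 1: a bound on moment perturbations.* Put $\mathsf Ts^F(t,Z)=E(s^F\varepsilon_t\mid Z)$. Then
$$[\mathsf Ts^F]_k\lesssim\|s^F\|_k,\qquad k=2,\infty.\tag{A13}$$
For $k=\infty$, this follows from $|d\varepsilon_t|\lesssim dN(t)+dt$ and (ii). For $k=2$, any step function $y$ satisfies
$$\Big(\int y\,d\varepsilon\Big)^2\lesssim N(\tau)\int y^2\,dN+\int y^2\,dt.$$
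The right side has conditional mean $\lesssim\int y^2dt$. Cauchy–Schwarz and duality give (A13).

*Step 2: a right inverse.* Let $E_0=\{N(\tau)=0\}$, with conditional probability $p_0(Z)$. Let $E_1$ be the event that the history consists of one event of the type in (iv). Denote its time by $T$ and the conditional subdensity by $p_1(u,Z)$. For a function $y(u,Z)$, put
$$\mathsf Jy=\frac{y(T,Z)}{p_1(T,Z)}I(E_1)-\frac{\int y(u,Z)\,du}{p_0(Z)}I(E_0).$$
Then $E(\mathsf Jy\mid Z)=0$ and $\|\mathsf Jy\|_k\lesssim\|y\|_k$.

Let $w>0$ be the weight of that event type, and let $\iota$ indicate whether it is death. For Lipschitz $\beta$ and $l(t)=g\{\beta(t)^\top Z\}$,
$$E\{\mathsf Jy\cdot\varepsilon_t(\beta)\mid Z\}=\int_0^ty(u,Z)\{w+\iota\,l(t)(t-u)\}\,du.$$
The derivative of the right side is
$$wy(t,Z)+\iota\int_0^t\{l'(t)(t-u)+l(t)\}\,y(u,Z)\,du.$$
This is a Volterra operator of the second kind with bounded kernel. Its Neumann series gives an inverse bounded on $L_2$ and $L_\infty$, uniformly in $Z$. We obtain a linear map $\mathsf R_\beta$ with
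$$E(\mathsf R_\beta q\mid Z)=0,\qquad E\{\mathsf R_\beta q\cdot\varepsilon_t(\beta)\mid Z\}=q(t,Z),\qquad\|\mathsf R_\beta q\|_k\lesssim[q]_k.\tag{A14}$$
The constant is uniform over curves $\beta$ with bounded supremum and Lipschitz constant.

*Step 3: bounded scores are dense.* Let $\mathcal S_0$ be the linear space of variables $E(s^F\mid O)$, where $s^F$ is bounded and centered, and $\mathsf Ts^F=d\,Z^\top h$ on $\mathcal T$ for a Lipschitz $h\in\mathcal B$. By Lemma 4, $\mathcal S_0\subset\mathcal S$.

Let $s=E(s^F\mid O)\in\mathcal S$. Then $h(t)=\Omega_t^{-1}E\{Z\,\mathsf Ts^F(t,Z)\}$, so $[h]_2<\infty$ by (A13). Choose Lipschitz $h_j\in\mathcal B$ with $[h_j-h]_2\to0$. Only the unrestricted coordinates need to be changed. Choose bounded centered $s_j^F\to s^F$ in $L_2$, and set
$$\tilde s_j^F=s_j^F+\mathsf R_{\beta_0}\big(d\,Z^\top h_j-\mathsf Ts_j^F\big).$$
By (A13) and (A14), $\tilde s_j^F$ is bounded and centered, satisfies $\mathsf T\tilde s_j^F=d\,Z^\top h_j$, and tends to $s^F$. Hence $\overline{\mathcal S_0}=\mathcal S$.

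*Step 4: exact submodels.* Take $(s^F,h)$ as in the definition of $\mathcal S_0$. Let $\beta_\epsilon=\beta_0+\epsilon h$ and $g_\epsilon(t)=g\{\beta_\epsilon(t)^\top Z\}-g\{\beta_0(t)^\top Z\}$. On $\mathcal T$,
$$q_\epsilon(t,Z):=E\{(1+\epsilon s^F)\varepsilon_t(\beta_\epsilon)\mid Z\}=\epsilon d_tZ^\top h(t)-g_\epsilon(t)\nu(t\mid Z)-\epsilon g_\epsilon(t)E\{s^F(D\wedge t)\mid Z\}.$$
Since $g$ is $C^2$ and $\beta_0$ and $h$ are Lipschitz, $[q_\epsilon]_\infty=o(\epsilon)$. By (A14),
$$1+\epsilon s^F-\mathsf R_{\beta_\epsilon}q_\epsilon$$
is, for small $\epsilon$, a density with respect to the law of $X$ under which (1) holds exactly with $\beta_\epsilon$. It tends to one uniformly, so (i)–(iv) persist with a larger $c_0$.

Keep (2) unchanged. The observed likelihood ratio is then $1+\epsilon s+o(\epsilon)$ uniformly, where $s=E(s^F\mid O)$. By Lemma 3, the derivative of $\beta_\epsilon$ is $t\mapsto E(s\psi_t)$. Step 3 and (T4) now give the convolution statement.

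*Step 5: regularity.* Consider any submodel described in Section 3.3, with full-data score $s^F$. Differentiating $E_\epsilon\{f(Z)\varepsilon_t(\beta_\epsilon)\}=0$ for bounded $f$, which the bounded second moments permit, gives $\mathsf Ts^F=d\,Z^\top h$. The observed score is therefore $E(s^F\mid O)\in\mathcal S$ plus an element of $\mathcal C_0$. Its covariance with $\psi_t$ is $h(t)$. Theorem 1(a), contiguity and Le Cam's third lemma give regularity. This proves Theorem 1(b). ∎

## A.4 Comparison with the spline and landmark estimators

Write the spline model as $\beta(t)=\mathbf A(t)\gamma$, with $\gamma$ identified by the values on $\mathcal T$. The FUL estimator solves
$$\sum_{t\in\mathcal T}\mathbf A(t)^\top\,\mathbb P_nZ\hat W_t\varepsilon_t(\mathbf A\gamma)=0.$$
The concavity argument of Appendix A.1 and (A6) show that its influence function for $\beta_0(t)$ is
$$\check\phi_t=\mathbf A(t)\Big\{\sum_{v\in\mathcal T}\mathbf A(v)^\top\Omega_v\mathbf A(v)\Big\}^{-1}\sum_{v\in\mathcal T}\mathbf A(v)^\top\Omega_v\phi_v.$$
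For $s\in\mathcal S$, the curve $h(t)=E(s\phi_t)$ has the form $\mathbf A(t)\gamma$. Hence $E(s\check\phi_t)=h(t)=E(s\psi_t)$. Thus $\check\phi-\psi$ is orthogonal to $\mathcal S$, and in particular to $\psi$. This proves Theorem 1(c).

In the example of Section 2, $d_t=t$ and $\varepsilon$ is the compensated Poisson process. Suppose $\{1,2\}\subset\mathcal T$, and let
$$\varphi=2(2Z_2-1)W_2\{(1-Z_3)\varepsilon_1+Z_3(\varepsilon_2-\varepsilon_1)\}.$$
By Lemma 4 and (A12), every $s\in\mathcal S$ satisfies
$$E(s\varphi)=\tfrac12h_2(1)+\tfrac12\{2h_2(2)-h_2(1)\}=h_2(2).$$
So the efficient influence function for $\beta_2(2)$ is the projection of $\varphi$ on $\mathcal S$. Its variance is at most $E\varphi^2=4e^2\delta<30\delta$.

If $\mathcal T=\{2\}$, take $s^F=(2Z_2-1)\varepsilon_2$. Then $s=E(s^F\mid O)$ lies in $\mathcal S$, with $h_2(2)=1+2\delta$ and $Es^2\le1+2\delta$. By Cauchy–Schwarz, the efficiency bound is at least $1+2\delta$. ∎

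## A.5 Proof of Theorem 2(a)

*An estimating function free of the censoring law.* Dividing $g$ by $w_D$, we may assume $w_D=1$. Model (1) then reads $1-\partial_t\nu=g\{\beta_0(t)^\top Z\}\nu$. Define
$$\nu_\beta(t,z)=\int_0^t\exp\Big[-\int_u^tg\{\beta(v)^\top z\}\,dv\Big]du,\qquad H_\beta(t,z)=g\{\beta(t)^\top z\}\,\nu_\beta(t,z).$$
Solving the differential equation shows that $S=1-H_{\beta_0}$ is the conditional survival function of $D$. By (ii) and (iv), $S\ge1/c_0$, and its hazard $\lambda^D$ is bounded above and away from zero.

Let $\vartheta(x)=x/(1-x)$ on $[0,1-1/c_0]$, continued linearly to a $C^1$ function on $\mathbb R$. With $\tilde N(t)=I(D\le t\wedge C)$, set
$$e_t(\beta)=\tilde N(t)-\{1-\tilde N(t)\}\,\vartheta\{H_\beta(U\wedge t,Z)\}.$$
Let $dM^D=d\tilde N-I(U\ge u)\lambda^Ddu$. Then
$$e_t:=e_t(\beta_0)=1-\frac{1-\tilde N(t)}{S(U\wedge t,Z)}=\int_0^t\frac{dM^D}{S},$$
so $E(e_t\mid Z)=0$ for every censoring law. As in Peng and Huang (2007), this martingale equation leads to a Volterra equation for the coefficient curve.

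The derivative of $H_\beta$ in the direction $b(t)/t$ is
$$\dot H_\beta b(t,z)=k_\beta(t,z)z^\top b(t)-g\{\beta(t)^\top z\}\int_0^te^{-\int_u^tg\{\beta(v)^\top z\}dv}\,k_\beta(u,z)z^\top b(u)\,du,$$
where $k_\beta(t,z)=\dot g\{\beta(t)^\top z\}\nu_\beta(t,z)/t$. For $\beta\in\mathcal L$, all coefficients here are bounded and Lipschitz in $t$ and $\beta$, and $k_\beta$ is bounded away from zero. Put
$$\dot e_t(\beta)b=\{1-\tilde N(t)\}\,\big\{\vartheta'(H_\beta)\,\dot H_\beta b\big\}(U\wedge t,Z).$$
For $b(t)=t\{\beta(t)-\beta_0(t)\}$,
$$e_t-e_t(\beta)=\int_0^1\dot e_t\{\beta_0+x(\beta-\beta_0)\}b\,dx.\tag{A15}$$

In this section, $\mathsf D[f]$ denotes the operator $b\mapsto P\{f\,\dot e_\cdot(\beta_0)b\}$. The value of $\mathsf D[Z]b$ at $t$ is a matrix times $b(t)$, plus an integral term bounded by a constant times $\int_{[0,t)}|b|\,d\mu$. Here $\mu$ is Lebesgue measure plus the law of $U$, and the matrix dominates a positive multiple of $P\{I(U>\tau)ZZ^\top\}$.

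By the Neumann series, $\mathsf D[Z]$ has an inverse that is bounded in the supremum norm, uniformly over $\mathcal Q(c_0)$. The same holds for the operator averaged as in (A15). With probability tending to one, it also holds for the empirical operator at any $\beta\in\mathcal L$.

*The minimax rate.* Let $f$ range over the coordinates of $Z$ and the functions $\langle a,\chi_0\rangle$ with $\|a\|\le1$. The latter have uniformly bounded derivatives of each order. Let $t\le\tau$, $\beta\in\mathcal L$, and let $b$ range over a ball of functions of bounded variation. By (T2), the uniformly bounded classes
$$\{fe_t(\beta)\}\quad\text{and}\quad\{f\,\dot e_t(\beta_0)b\}\tag{A16}$$
have bracketing entropy $O(1/\epsilon)$.

Let $\bar\beta$ minimize $\sup_t|\mathbb P_nZe_t(\beta)|$ over a finite $n^{-1/2}$-net of $\mathcal L$, and put $\bar b(t)=t\{\bar\beta(t)-\beta_0(t)\}$. By (A15) and the inverse bound,
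$$\|\bar b\|_\infty\lesssim\sup_t|PZe_t(\bar\beta)|\lesssim\sup_{t,\beta}|(\mathbb P_n-P)Ze_t(\beta)|+n^{-1/2}.$$
Now (T1) gives $\mathcal R_n=O(n^{-1/2})$. Treating $t\ge n^{-1/4}$ directly, and smaller $t$ by the Lipschitz bound, also gives $\|\bar\beta-\beta_0\|_\infty=O_p(n^{-1/4})$.

*Weak convergence.* Let $\omega$ be uniform on $[0,\tau]$, and define
$$\phi=\mathsf D[Z]^{-1}(Ze),\qquad m=\chi_0e-\mathsf D[\chi_0]\phi\in L_2(\omega;\mathbb K).$$
Let $\hat{\mathsf D},\hat\phi,\hat m$ be the versions with $(\mathbb P_n,\bar\beta)$ in place of $(P,\beta_0)$. The hazards are bounded, so the leading matrix and the integral term of $\mathsf D[Z]\phi$ are Lipschitz in $t$. Hence (A8) holds with $B=1$ and $\upsilon(t)=t+\tilde N(t)$.

Consider differences of members of (A16) with envelope $O(n^{-1/2})$. By (T1), $\mathbb P_n-P$ is $O_p(n^{-3/4})$ uniformly over them. Also $\|\bar b\|_\infty\|\bar\beta-\beta_0\|_\infty=O_p(n^{-3/4})$. For $f=Z$ and $f=\chi_0$, we obtain in the supremum norm
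$$\mathbb P_nfe(\bar\beta)=\mathbb P_nfe-\mathsf D[f]\bar b+O_p(n^{-3/4}),\qquad(\hat{\mathsf D}[f]-\mathsf D[f])(\mathbb P_n\phi-\bar b)=O_p(n^{-3/4}).$$
The second relation uses that $\mathbb P_n\phi-\bar b$ has bounded variation and supremum $O_p(n^{-1/2})$. Taking $f=Z$ and then $f=\chi_0$ gives
$$\mathbb P_n\hat\phi=\mathbb P_n\phi-\bar b+O_p(n^{-3/4}),\qquad\mathbb P_n\hat m=\mathbb P_nm+O_p(n^{-3/4}).$$

On a whole ball of bounded variation, $\hat{\mathsf D}[f]-\mathsf D[f]=O_p(n^{-1/4})$. Since
$$\hat\phi_i-\phi_i=\hat{\mathsf D}[Z]^{-1}\big[Z_i\{e_i(\bar\beta)-e_i\}-(\hat{\mathsf D}[Z]-\mathsf D[Z])\phi_i\big],$$
both $\hat\phi_i-\phi_i$ and $\hat m_i-m_i$ are uniformly $O_p(n^{-1/4})$.

Thus (A7) holds with $\varrho_n=n^{-1/4}$ for the parameter $t\beta_0(t)$, the pilot $t\bar\beta(t)+\mathbb P_n\hat\phi_t$, and $\bar m=\mathbb P_n\hat m$. Define $t\hat\beta(t)$ by the adjustment (5), with $\lambda\to0$ and $n\lambda^6\to\infty$. Lemma 2 gives weak convergence, with influence function $\psi_t$ defined from the present $\phi$ and $m$.

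*Efficiency.* Let $\mathcal M$ be the closed space of variables $s=\int a(u,Z)\,dM^D(u)$. It contains $\mathcal N$ and the coordinates of $\phi_t$. So the coordinates of $\psi_t$ lie in $\mathcal M\cap\mathcal N^\perp$.

For absolutely continuous $b$ with $b(0)=0$ and $b'\in L_2$, put
$$s_b=\int\frac{\partial_u(\dot H_{\beta_0}b/S)}{\lambda^D}\,dM^D,\qquad\text{so that }\|s_b\|_2\lesssim\|b'\|_2.$$
For $s\in\mathcal M$ and $x(t,Z)=\int_0^ta\lambda^Ddu$, conditional independence gives
$$E(se_t\mid Z)=E\{x(C\wedge t,Z)\mid Z\},\qquad E\{\dot e_t(\beta_0)b\mid Z\}=E\big\{(\dot H_{\beta_0}b/S)(C\wedge t,Z)\mid Z\big\}.$$
For $s=s_b$ these agree. Hence $E(s_b\phi)=b$ and $s_b\perp\mathcal N$.

Conversely, let $s\in\mathcal M\cap\mathcal N^\perp$ and $b=E(s\phi)$. The kernel property makes the two expressions equal. The map $x\mapsto E\{x(C\wedge\cdot,Z)\mid Z\}$ is injective by Gronwall's inequality, so $\dot H_{\beta_0}b=Sx$. Multiplying by $Z$ and taking expectations shows that $b$ is absolutely continuous, with $b(0)=0$ and $b'\in L_2$. Therefore $s=s_b$.

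For Lipschitz $h$ and small $\epsilon$, $H_{\beta_0+\epsilon h}$ is a conditional distribution function on $[0,\tau]$ satisfying (1). Its density stays bounded away from zero and is uniformly differentiable in $\epsilon$. This submodel has score $s_b$ with $b(t)=th(t)$. Such $b$ are dense for $\|b'\|_2$, so these scores are dense in $\mathcal M\cap\mathcal N^\perp$, and (T4) applies.

Scores for the laws of $Z$ and of $C$ given $Z$ are orthogonal to $\mathcal M$. Le Cam's third lemma therefore gives regularity along all these submodels. ∎

## A.6 Proof of Theorem 2(b)

Rescaling time multiplies $g$ by a constant, so we may take $\tau=4$. Suppose $w_1>0$, and let no other recurrent type occur. Let $Z=(1,Z_2,\dots,Z_p)^\top$ with independent uniform $Z_j$ on $[0,1]$. Choose $0<l_0<l_1$ in the range of $g$, and put
$$l(t)=l_0+(l_1-l_0)(t-3)_+,\qquad\kappa=l_0/(w_1+w_D).$$

*Two patient types with the same loss rate.* Type $j\in\{0,1\}$ has death hazard
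$$\lambda_j^D(t)=\kappa\{jI(t\le1)+I(1<t\le2)\}.$$
Let $S_j$ and $\nu_j$ be its survival function and restricted mean, and set
$$r_j=\big(l+l'\nu_j/S_j-w_D\lambda_j^D\big)/w_1\ \ge\ \kappa.$$
Given $D$, recurrent events form a Poisson process on $[0,D\wedge4]$. Its rate is $r_j(t)$ for $t>1$, and for $t\le1$ it is
$$\kappa+\{r_j(t)-\kappa\}\frac{I(D\le2)}{P_j(D\le2\mid D>t)}.$$
These rates are bounded, and the mean rate among the living is $r_j(t)$ at every time. Consequently
$$\partial_tE_jL(t)=S_j(w_1r_j+w_D\lambda_j^D)=(l\nu_j)',$$
so both types have while-alive rate $l$. By construction, the history on $[0,3]$ of a patient with $D>2$ has the same law for both types.

Censor type $j$ independently, with hazard $jI(2<t\le3)$ and survival function $G_j$. For large $c_0$, any measurable assignment of types to values of $Z$ gives a law in $\mathcal Q(c_0)$ with coefficient $(\eta(l),0,\dots,0)^\top$.

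*A law with a different loss rate.* Define probabilities $\pi_j\propto S_j(2)$ and $\pi_j^*\propto S_j(2)e^{-j}$. Under $P^*$, the history and $C$ are independent of each other and of $Z$, and are generated as follows.

- The history on $[0,3]$ comes from the equal mixture of the two types.
- A survivor draws a new label $j$ with probability $\pi_j^*$, and has Poisson events with rate $r_j$ on $(3,4]$.
- The censoring survival function is $\pi_0G_0+\pi_1G_1$.

The observed data have the same law under $P^*$ as under the equal mixture of the two censored types. Indeed, patients with $D\le2$ are uncensored under both. In the mixture, given $D>2$, the type has law $\pi$ and is independent of the history on $[0,3]$. Given also $C>3$, it has law $\pi^*$.

Let $l^*$ be the while-alive rate of $P^*$. It equals $l_0$ on $[0,3]$, is Lipschitz, and is at least $l_0$, because the loss rate among the living is at least $l_0$. For $t>3$,
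$$l^*(t)-l(t)=\frac{S_0(2)+S_1(2)}{\nu_0(t)+\nu_1(t)}\,(l_1-l_0)(\pi_1^*-\pi_1)\int_3^t\Big(\frac{\nu_1}{S_1}-\frac{\nu_0}{S_0}\Big)du<0.$$
The sign follows from $\pi_1^*<\pi_1$, and from the fact that
$$\frac{\nu_j(u)}{S_j(u)}=\int_0^u\exp\Big(\int_v^u\lambda_j^D\Big)dv$$
is strictly larger for $j=1$. Thus $P^*\in\mathcal Q(c_0)$ for large $c_0$, with coefficient $(\eta(l^*),0,\dots,0)^\top$, and
$$\Delta:=4\,|\eta\{l(4)\}-\eta\{l^*(4)\}|>0.$$

*The lower bound.* Split the range of $Z_2$ into $J$ equal cells, and assign types to cells by independent fair coin tosses. With probability at least $1-n^2/J$, the $n$ patients fall in distinct cells. On that event, the law of the data averaged over assignments equals their law under $P^*$.

The two laws are therefore within total variation $n^2/J$, while their coefficients are at distance at least $\Delta$ in the loss defining $\mathcal R_n$. The triangle inequality gives $\mathcal R_n\ge\Delta(1-n^2/J)/2$. Letting $J\to\infty$ yields $\mathcal R_n\ge\Delta/2$ for every $n$. ∎
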